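\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\sE}{\mathsf E}
\newcommand{\ud}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\op}{{\rm op}}
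\newcommand{\Lip}[1]{[#1]_{\rm Lip}}
\newcommand{\step}[2]{\smallskip\noindent{\sc Step #1} (\emph{#2}).}

\title{A sharp Koml\'os--Major--Tusn\'ady approximation\\
for the empirical measure of an ergodic elliptic diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary diffusion in $\R^d$ with Lipschitz coefficients, a linearly mean-reverting drift and a bounded, uniformly elliptic diffusion coefficient. We couple its centred occupation measure with a Brownian motion, uniformly over test functions of H\"older regularity $s\ge1$, $s>(d-2)/2$. Up to a power of $\log t$, the error at time $t$ is $t^{(1-s/d_*)_+}$ with $d_*=\max(d-2,1)$, in quadratic mean and almost surely. Neither the exponent nor the condition $s>(d-2)/2$ can be improved. For $d\le3$ the error in the Kantorovich norm is therefore polylogarithmic, which yields the exact almost sure $\cW_1$-rate of the empirical measure. If ellipticity is replaced by strong confluence, the upper bound holds with $d_*=d$ for $s\ge1$, $s>d/2$.
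\end{abstract}

\section{Introduction}

The empirical measure of an ergodic diffusion is the basic estimator of its invariant distribution. Chassagneux and Pag\`es \cite{CP} bound its $\cW_2$-error, in quadratic mean and almost surely, for Lipschitz and strongly confluent coefficients. For bounded elliptic noise their rate is $t^{-1/(2(d+2))}$ up to a logarithm. Further upper bounds on $\R^d$ are given in \cite{PP,SWWZ}. On compact manifolds, Wang and Zhu \cite{WZ} showed that a reversible diffusion converges like an independent sample in dimension $d-2$. Uniform central limit theorems for diffusions are proved in \cite{RS}.

These results bound the error or describe it in mean or in law. Our aim is to describe it along each path, for all times and all test functions at once, with the best possible accuracy. For independent real variables this is the content of the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}.

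Let $W$ be a $q$-dimensional Brownian motion and consider
\begin{equation}\label{sde}
\ud X_t=B(X_t)\ud t+\Sigma(X_t)\ud W_t
\end{equation}
in $\R^d$, with generator $\cL$ and semigroup $(P_t)$. We always assume
\begin{align*}
(HL):&\quad B\text{ and }\Sigma\text{ are Lipschitz continuous and }\Sigma\text{ is bounded},\\
(HD):&\quad (B(x)|x)\le\alpha_0-\alpha_1|x|^2\quad\text{for some }\alpha_0,\alpha_1>0,
\end{align*}
together with either uniform ellipticity or strong confluence:
\begin{align*}
(HE):&\quad a(x):=\Sigma\Sigma^\top(x)\ge\varsigma_0 I_d\quad\text{for some }\varsigma_0>0,\\
(HC):&\quad 2(B(x)-B(y)|x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2\quad\text{for some }\alpha>0.
\end{align*}
Note that $(HC)$ implies $(HD)$. Reversibility is never assumed. The following facts are classical; see the appendix.

\begin{Lemma}\label{le erg}
Assume $(HL)$, $(HD)$, and either $(HE)$ or $(HC)$. Then \eqref{sde} has a unique invariant distribution $\mu$. There are $c,C>0$ such that $\int e^{c|y|^2}\mu(\ud y)<\infty$ and, for every Lipschitz function $f$,
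\begin{equation}\label{erg}
|P_tf(x)-\mu(f)|\le C\Lip f(1+|x|)e^{-ct}.
\end{equation}
\end{Lemma}

We take $X_0\sim\mu$ and set
\[
\nu_t=\frac1t\int_0^t\delta_{X_u}\ud u,\qquad A_t=t(\nu_t-\mu),\qquad
\Gamma(f,g)=\lim_{t\to\infty}\frac1t\E[A_t(f)A_t(g)],\qquad \sigma(f)^2=\Gamma(f,f).
\]
The limit exists for Lipschitz $f,g$; see \eqref{cov}. For $s\ge1$ write $s=m+\beta$ with $m$ an integer and $\beta\in(0,1]$. Let $\cH_s$ be the set of $f\in C^m(\R^d)$ such that $f(0)=0$, the partial derivatives of orders $1,\dots,m$ are bounded by $1$, and those of order $m$ are $\beta$-H\"older with constant $1$. It is compact for locally uniform convergence. Put
\[
|F|_{-s}=\sup_{f\in\cH_s}|F(f)|.
\]
Since $\cH_1$ consists of the $1$-Lipschitz functions vanishing at $0$, we have $|A_t|_{-1}=t\,\cW_1(\nu_t,\mu)$. A \emph{$\Gamma$-Brownian motion on $\cH_s$} is a centred Gaussian process $(\G_t(f))$, continuous on $\R_+\times\cH_s$, with $\E[\G_t(f)\G_u(g)]=(t\wedge u)\Gamma(f,g)$.

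\begin{Theorem}\label{th main}
Assume $(HL)$, $(HD)$ and one of the following:
\begin{enumerate}[i)]
\item $(HE)$ holds, and $d_*=\max(d-2,1)$;
\item $(HC)$ holds, and $d_*=d$.
\end{enumerate}
On an extension of the probability space there is a process $\G$ with the following property. For every $s\ge1$ with $s>d_*/2$, it is a $\Gamma$-Brownian motion on $\cH_s$ and
\begin{equation}\label{main}
\sup_{u\le t}|A_u-\G_u|_{-s}=O\Big(t^{(1-s/d_*)_+}(\log t)^{d+18}\Big)\qquad\text{in $L^2$ and almost surely.}
\end{equation}
\end{Theorem}

Part i) is sharp, up to the power of the logarithm, for every diffusion that it covers.

\begin{Theorem}\label{th opt}
Assume $(HL)$, $(HD)$, $(HE)$, and let $s\ge1$.
\begin{enumerate}[i)]
\item If $s\le(d-2)/2$, there is no $\Gamma$-Brownian motion on $\cH_s$.
\item If $s>(d-2)/2$, there is $c>0$ such that every coupling of $X$ with a $\Gamma$-Brownian motion $\G$ on $\cH_s$ satisfies
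\[
\liminf_{t\to\infty}\frac1{\log t}\sup_{u\le t}|A_u-\G_u|_{-s}\ge c\quad a.s.
\]
and, if $d\ge3$, $\;\E|A_t-\G_t|_{-s}\ge c\,t^{1-s/(d-2)}$ for all large $t$.
\end{enumerate}
\end{Theorem}

So an elliptic diffusion has a Brownian approximation in the Kantorovich norm exactly when $d\le3$. In that case $\nu_t=\mu+\G_t/t$ up to an error of order $1/t$, logarithms aside.

\begin{Corollary}\label{co}
Assume $(HL)$, $(HD)$, and either $(HE)$ with $d\le3$ or $(HC)$ with $d=1$. Put $\epsilon_t=(\log t)^{d+18}/t$.
\begin{enumerate}[i)]
\item Almost surely,
$\displaystyle\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\;\cW_1(\nu_t,\mu)=\sup_{\Lip f\le1}\sigma(f)$.
\item There are variables $\zeta_t$, each distributed as $|\G_1|_{-1}$, with $\|\cW_1(\nu_t,\mu)-t^{-1/2}\zeta_t\|_2=O(\epsilon_t)$.
\item One can couple $X$ with a process of the same law, with empirical measure $\nu_t^-$, so that $\cW_1\big(\frac12(\nu_t+\nu_t^-),\mu\big)=O(\epsilon_t)$ in $L^2$ and almost surely.
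\end{enumerate}
\end{Corollary}

\begin{Remark}
For $\ud X_t=-X_t\ud t+\ud W_t$ the constant in i) is $1$. Part iii) is an existence statement and not an algorithm; see \cite{NP} for variance reduction by explicit couplings. We do not claim that Theorem~\ref{th main}\,ii) is optimal. Unlike \cite{CP}, we do not treat unbounded $\Sigma$, and we work with norms of $\nu_t-\mu$, which excludes $\cW_2$.
\end{Remark}

The closest earlier strong approximations are of two kinds. For one bounded observable of a geometrically ergodic chain, Merlev\`ede and Rio \cite{MR} obtain the error $O(\log n)$. Continuous time is treated in \cite{PB}, and the distribution function of a real stationary sequence, with a polynomial error, in \cite{DMR}. For independent multivariate samples and classes of functions, the references are Rio \cite{Rio} and Cattaneo and Yu \cite{CY}. The latter reach a polylogarithmic error for $d\le2$, over Lipschitz classes that satisfy an entropy condition. We know of no earlier strong approximation with the exponent $s/(d-2)$. For reversible processes, the Ray--Knight theorem of \cite{EKMRS} suggests a bounded error in low dimension, but we do not use it.

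The difficulty is the following. Heuristically, in unit time and for $d\ge3$ the path visits about $r^{-2}$ cubes of side $r$ and spends a time $r^2$ in each. The sharp rate requires the occupation time of \emph{every} cube to be coupled with an error comparable to a single visit. In these units the vector of occupation times has Euclidean norm about $1/r$. Couplings whose error scales with the norm of the summands, such as those of \cite{Zh,EMZ}, thus lose a power of $r$. However, the one-dimensional marginals of this vector, written in a wavelet basis, are small (Lemma~\ref{le unit}). Our main tool, Proposition~\ref{pr chain}, shows that for a Markov chain this is enough. We reveal the path by successive midpoints, as in L\'evy's construction and in \cite{KMT}. Each midpoint carries only $O(\log t)$ bits, so it moves the conditional mean of the vector by a polylogarithmic amount in Euclidean norm. The conditionally independent sums that result are handled by the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}. From \cite{CP} we take the use of coboundaries and the addition of a small noise to a degenerate equation.

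Section~\ref{se prelim} contains the estimates on the diffusion and Section~\ref{se chain} the coupling for Markov chains. They are combined in Section~\ref{se L2} on a finite horizon. The three results above are proved in Section~\ref{se as}. The proofs of the auxiliary lemmas are in the appendix.

\paragraph{Notations}
$\bullet$ $(u|v)$, $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_\op$ denote the Euclidean inner product and the Euclidean, maximum and operator norms. Symmetric matrices are ordered as quadratic forms.

$\bullet$ $\|\cdot\|_p$ is the norm of $L^p(\P)$. We write $\|f\|_{\sup}$ and $\Lip f$ for the supremum norm and the Lipschitz constant, and $\TV$ for the total variation distance.

$\bullet$ $X^x$ is the solution started from $x$.

$\bullet$ The constants $c,C>0$ may change from line to line. They depend only on $B,\Sigma,s$ and a fixed wavelet basis. In Section~\ref{se chain} they are universal.

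\section{Coboundaries, wavelets and first estimates}\label{se prelim}

In this section and in Section~\ref{se L2} we assume $(HL)$, $(HD)$ and work in one of two cases:
\[
\text{(E): $(HE)$ holds, $d\ge3$ and $\kappa=2$;}\qquad\qquad\text{(C): $(HC)$ holds and $\kappa=0$.}
\]
Thus $d_*=d-\kappa$. We also suppose that $1\le s\le d$ and $s>d_*/2$.

\subsection{Coboundaries}

As in \cite{CP}, for Lipschitz $f$ we set
\[
\omega_f=\int_0^\infty(P_tf-\mu(f))\ud t,\qquad M_t(f)=A_t(f)+\omega_f(X_t)-\omega_f(X_0).
\]
By \eqref{erg}, $\omega_f$ has linear growth. The identity $\omega_f=\int_0^t(P_uf-\mu(f))\ud u+P_t\omega_f$ shows that $M(f)$ is a martingale, whatever the starting point. When $X_0\sim\mu$, its increments are stationary and $M_t(f)-A_t(f)$ is bounded in $L^2$. Hence $\Gamma$ is well defined and
\begin{equation}\label{cov}
\E[M_t(f)M_t(g)]=t\,\Gamma(f,g).
\end{equation}

Let $\delta\in(0,1]$. In case (C), let $X'$ solve \eqref{sde} with an additional term $\delta\,\ud W'_t$, where $W'$ is an independent $d$-dimensional Brownian motion, and with $X'_0=X_0$. In case (E), let $X'=X$. Let $(P'_t)$ be the semigroup of $X'$. The next lemma is proved in the appendix.

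\begin{Lemma}\label{le reg}
With constants independent of $\delta$, the following hold.

\noindent$(a)$ $\|X'^x_t-X^x_t\|_2\le C\delta$ and $\|X'^x_t\|_p\le C_p(1+|x|)$ for all $t\ge0$, $p\ge2$.

\noindent$(b)$ For $0<h\le1\le t$,
\[
\TV\big(P'_h(x,\cdot),P'_h(y,\cdot)\big)\le\frac{C|x-y|}{\delta\sqrt h},\qquad
\TV\big(P'_t(x,\cdot),P'_t(0,\cdot)\big)\le\frac C\delta(1+|x|)e^{-ct}.
\]
$(c)$ $|\omega_f(x)-\omega_f(y)|\le C(\Lip f+\|f\|_{\sup})\,|x-y|^{1/2}(1+|x|+|y|)^{1/2}$ for bounded Lipschitz $f$.
\end{Lemma}

\subsection{Wavelet coefficients of the occupation measure}

Fix a tensor Daubechies basis \cite{Da} of $L^2(\R^d)$, compactly supported, of class $C^1$ and with at least $d$ vanishing moments. We normalise it in the supremum norm. Its elements of level $j\ge0$ are $\psi_\lambda(x)=\psi^e(2^jx-k)$, $\lambda=(j,k,e)\in\cI_j$, where $\cI_0$ also contains the scaling functions. Put $r_\lambda=2^{-j}$ and $x_\lambda=2^{-j}k$. Then $\|\psi_\lambda\|_{\sup}\le C$, $\Lip{\psi_\lambda}\le C/r_\lambda$, and $\psi_\lambda$ is supported in the ball $\cO_\lambda$ of centre $x_\lambda$ and radius $Cr_\lambda$. The balls of a given level have bounded overlap. For $f\in\cH_s$, Taylor's formula gives the pointwise expansion
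\begin{equation}\label{expand}
f=\sum_\lambda c_\lambda(f)\psi_\lambda,\qquad c_\lambda(f)=r_\lambda^{-d}\int f\psi_\lambda,\qquad|c_\lambda(f)|\le Cw_\lambda,\quad w_\lambda:=r_\lambda^s(1+|x_\lambda|).
\end{equation}
In particular $\sum_\lambda|c_\lambda(f)\psi_\lambda(x)|\le C(1+|x|)$, so that $A_t(f)=\sum_\lambda c_\lambda(f)A_t(\psi_\lambda)$.

The two dimensions are gained in the next lemma. The point of $(b)$ is that a combination of wavelets with unit Euclidean norm costs hardly more than a single wavelet.

\begin{Lemma}\label{le unit}
Let $x\in\R^d$, $t\le1$, $j\ge0$ and $r=2^{-j}$.

\noindent$(a)$ For $\lambda\in\cI_j$, $\;\E\int_0^1\one_{\cO_\lambda}(X^x_u)\ud u\le C(1+|x_\lambda|)^2r^\kappa$.

\noindent$(b)$ If $R\ge1$ and $f=\sum_{\lambda\in\cI_j,\,|x_\lambda|\le R}v_\lambda\psi_\lambda$, then
\[
\E\Big|\int_0^tf(X^x_u)\ud u\Big|\le CR^2(1+j)^{1/2}r^\kappa|v|.
\]
\end{Lemma}

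\begin{proof}
Case (C) is immediate, since $\|f\|_{\sup}\le C|v|$. We turn to case (E).

\step1{Removing the drift} Let $\ud\bar X_t=\Sigma(\bar X_t)\ud W_t$. We claim that if $g$ is bounded and vanishes outside $\{|y|\le R\}$, $R\ge1$, then
\begin{equation}\label{girs}
\sup_{x,\,t\le1}\E\Big|\int_0^tg(X^x_u)\ud u\Big|\le CR^2\sup_{x,\,t\le1}\Big\|\int_0^tg(\bar X^x_u)\ud u\Big\|_2.
\end{equation}
Cut $[0,t]$ into at most $CR^2$ intervals of length at most $t_0=cR^{-2}$. On each of them apply the strong Markov property at the first visit to the ball. It remains to prove the bound without the factor $R^2$ for $|x|\le R$ and $t\le t_0$.

Let $\theta=\Sigma^\top a^{-1}B$, so that
\[
\int_0^{t_0}|\theta(\bar X^x_u)|^2\ud u\le Ct_0\Big(R^2+\sup_{u\le1}|\bar X^x_u-x|^2\Big).
\]
As $\Sigma$ is bounded, $\sup_{u\le1}|\bar X^x_u-x|$ has Gaussian tails. Thus $\E\exp(6\int_0^{t_0}|\theta(\bar X^x_u)|^2\ud u)\le C$ when $c$ is small. The Girsanov density that turns $\bar X^x$ into $X^x$ on $[0,t_0]$ is then bounded in $L^2$, and the Cauchy--Schwarz inequality gives \eqref{girs}.

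\step2{Green function} The matrix $a$ is bounded, Lipschitz and uniformly elliptic. Hence, for $u\le1$, $\bar X$ has a transition density bounded by $Cu^{-d/2}e^{-c|x-y|^2/u}$ \cite[Chapter 6]{Fr}. Its integral over $u\in[0,1]$ satisfies $G(x,y)\le C|x-y|^{2-d}e^{-c|x-y|^2}$, whence
\begin{equation}\label{green}
\int_{\cO_\lambda}G(x,y)\ud y\le Cr^2\Big(1+\frac{|x-x_\lambda|}r\Big)^{2-d}e^{-c|x-x_\lambda|^2}.
\end{equation}
By the Markov property, $\|\int_0^1|g|(\bar X^x_u)\ud u\|_2\le\sqrt2\sup_z\int G(z,y)|g(y)|\ud y$. With \eqref{girs}, this proves $(a)$. If $d\ge4$, then $2(d-2)\ge d$, so the squares of the right-hand sides of \eqref{green} sum over $\cI_j$ to at most $C(1+j)r^4$. The Cauchy--Schwarz inequality gives $(b)$.

\step3{Dimension three} Here we use the oscillation of $f$. We have
\[
\|f\|_{L^2}=r^{3/2}|v|,\qquad\|f\|_{H^{-1}}\le Cr^{5/2}|v|.
\]
The second bound is trivial for $j=0$. For $j\ge1$, it follows from bounded overlap, because $\int\psi_\lambda=0$ and the Poincar\'e inequality give $|\int\psi_\lambda\varphi|\le Cr^{5/2}\|\nabla\varphi\|_{L^2(\cO_\lambda)}$.

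The generator of $\bar X$ is $\bar\cL=\frac12\operatorname{div}(a\nabla)-\frac12(\operatorname{div}a|\nabla)$, and $\operatorname{div}a$ is bounded. For a large constant $\vartheta$, the Lax--Milgram theorem provides a solution of $\vartheta\phi-\bar\cL\phi=f$ with $\|\phi\|_{H^1}\le C\|f\|_{H^{-1}}$. Interior elliptic regularity \cite[Theorems 8.8 and 9.19]{GT}, applied on unit cubes, gives $\|\phi\|_{H^2}\le C\|f\|_{L^2}$ and $\phi\in C^2$. By the inequalities of Agmon and Hardy in $\R^3$,
\[
\|\phi\|_{\sup}^2+\int\frac{|\nabla\phi(y)|^2}{|x-y|}\ud y\le C\|\phi\|_{H^1}\|\phi\|_{H^2}\le Cr^4|v|^2.
\]
Therefore each term on the right of It\^o's formula
\[
\int_0^tf(\bar X^x_u)\ud u=\phi(x)-\phi(\bar X^x_t)+\vartheta\int_0^t\phi(\bar X^x_u)\ud u+\int_0^t\big(\Sigma^\top\nabla\phi(\bar X^x_u)\big|\ud W_u\big)
\]
has $L^2$-norm at most $Cr^2|v|$. We conclude by \eqref{girs}.
\end{proof}

\begin{Lemma}\label{le var}
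Let $\sigma_\lambda=\sup_{t>0}t^{-1/2}\|A_t(\psi_\lambda)\|_2$. For $j\ge0$ and $R\ge0$,
\[
\sum_{\lambda\in\cI_j,\ |x_\lambda|\ge R}w_\lambda\sigma_\lambda\le C(1+j)^{1/2}\,2^{-j(s-d_*/2)}e^{-cR^2}.
\]
\end{Lemma}

\begin{proof}
By stationarity, $\sigma_\lambda^2\le C\mu(\cO_\lambda)\sup_{x\in\cO_\lambda}\int_0^\infty|P_u\psi_\lambda(x)-\mu(\psi_\lambda)|\ud u$. By Lemma~\ref{le unit}$(a)$, each unit interval contributes at most $C(1+|x_\lambda|)^2r_\lambda^\kappa$ to the integral. By \eqref{erg}, the range $u\ge C(1+j)$ contributes no more than that, if $C$ is large. Hence
\[
\sigma_\lambda^2\le C(1+j)(1+|x_\lambda|)^2r_\lambda^\kappa\,\mu(\cO_\lambda).
\]
Lemma~\ref{le erg} gives $\sum_{\cI_j}\mu(\cO_\lambda)e^{c|x_\lambda|^2}\le C$. By the Cauchy--Schwarz inequality, the sum of $(1+|x_\lambda|)^2\mu(\cO_\lambda)^{1/2}$ over $\lambda\in\cI_j$, $|x_\lambda|\ge R$, is thus at most $C2^{jd/2}e^{-cR^2}$.
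\end{proof}

In particular $\sum_\lambda w_\lambda\sigma_\lambda<\infty$. Let $(\G_t(\psi_\lambda))_\lambda$ be jointly Gaussian real Brownian motions with covariance $\Gamma$. Since $\sigma(\psi_\lambda)\le\sigma_\lambda$, Doob's inequality shows that they form a continuous Brownian motion in the weighted space $\ell^1(w)$. We set
\begin{equation}\label{defG}
\G_t(f)=\sum_\lambda c_\lambda(f)\G_t(\psi_\lambda),\qquad f\in\cH_s.
\end{equation}
The series converges uniformly on $[0,T]\times\cH_s$ for every $T$. Moreover $\sigma(f-\sum_{\lambda\in F}c_\lambda(f)\psi_\lambda)\le C\sum_{\lambda\notin F}w_\lambda\sigma_\lambda$ for finite sets $F$. Hence \eqref{defG} is a $\Gamma$-Brownian motion on $\cH_s$.

\section{A Gaussian coupling for Markov chains}\label{se chain}

We need two lemmas on independent sums, which are proved in the appendix. Call a finite sequence \emph{alternately independent} if its terms of even index are independent, and so are its terms of odd index.

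\begin{Lemma}\label{le sqrt}
Let $Z$ be the sum of at most $n$ alternately independent $D\times D$ symmetric matrices, each between $0$ and $I_D$. If $\Lambda\ge2+\log(nD)$, then
$\big\||Z^{1/2}-(\E Z)^{1/2}|_\op\big\|_\Lambda\le C\Lambda^{3/2}$.
\end{Lemma}

\begin{Lemma}\label{le indep}
Let $S$ be the sum of at most $n$ independent centred vectors, each taking finitely many values in the unit ball of $\R^D$. If $\Lambda\ge2+\log(nD)$, then $S$ can be coupled with a standard Gaussian vector $\gamma$ so that
$\big\||S-\Cov(S)^{1/2}\gamma|_\infty\big\|_2\le C\Lambda^3$.
\end{Lemma}

In the next statement the block sums $S_b$ may have a very large Euclidean norm. Only their one-dimensional marginals are controlled.

\begin{Proposition}\label{pr chain}
Let $Q$ be a transition matrix on a finite set $\sE$ and let $g:\sE^2\to\R^D$. Let $n\ge1$, $\ell=2^J$ and $\Lambda\ge2+\log(n\ell D)$. Assume that $Q(y,z)\ge e^{-\Lambda}$ and $|g(y,z)|\le1$ for all $y,z$, and that the $Q$-chain $(U_k)$ started from any $y$ satisfies
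\begin{equation}\label{weak}
\E_y\Big|\sum_{i=1}^k\big(g(U_{i-1},U_i)\big|v\big)\Big|\le|v|,\qquad k\le\ell,\ v\in\R^D.
\end{equation}
Let $Y_0,Y_\ell,\dots,Y_{n\ell}$ be independent $\sE$-valued variables. Join them by conditionally independent $Q$-bridges of length $\ell$ to get $(Y_k)_{0\le k\le n\ell}$, and put $S_b=\sum_{(b-1)\ell<k\le b\ell}g(Y_{k-1},Y_k)$. Then $Y$ can be coupled with a Gaussian vector $(G_b)_{b\le n}$, having the same mean and covariance as $(S_b)_{b\le n}$, so that
\[
\Big\|\max_{b\le n}\Big|\sum_{i\le b}(S_i-G_i)\Big|_\infty\Big\|_2\le C\Lambda^8 .
\]
\end{Proposition}

\begin{proof}
For $0\le j\le J$, let $\cP_j$ be the partition of $(0,n\ell]$ into intervals of length $2^{-j}\ell$. The intervals of $\cP_0$ are the \emph{blocks}. Put $\xi_k=g(Y_{k-1},Y_k)$, and for $I=(k,l]$ put $S_I=\sum_{i\in I}\xi_i$ and $Y_{\partial I}=(Y_k,Y_l)$. For $-1\le j\le J$, let $\cG_j$ be generated by the $Y_k$ with $k$ a multiple of $2^{-j}\ell$. Let $\cG_{-2}$ be trivial. For $j\ge0$ and given $\cG_j$, the pieces of $Y$ on the intervals of $\cP_j$ are independent $Q$-bridges.

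\step1{Conditioning on the endpoints} Fix a unit vector $v$ and let $H_k$ be the sum in \eqref{weak}. Let $\rho$ be the first $k$ with $|H_k|\ge4$. By \eqref{weak} and the strong Markov property,
\[
4\P_y(\rho\le\ell)\le\E_y|H_{\rho\wedge\ell}|\le\E_y|H_\ell|+\E_y|H_\ell-H_{\rho\wedge\ell}|\le2 .
\]
Since $|H_\rho|<5$, iterating as in the John--Nirenberg inequality gives $\P_y(\max_{k\le\ell}|H_k|\ge5p)\le2^{-p}$ for all integers $p\ge1$. Hence $\E_ye^{c|H_k|}\le C$. As $Q^k(y,z)\ge e^{-\Lambda}$, we get $\E_y[e^{c|H_k|}\,|\,U_k=z]\le Ce^\Lambda$. The function $(1+\log x)^2$ is concave on $[1,\infty)$, so Jensen's inequality gives $\E_y[H_k^2\,|\,U_k=z]\le C\Lambda^2$. After division of the $\xi_k$ by $C\Lambda$, we thus have
\begin{equation}\label{bridge}
\E\big[(S_I|v)^2\,\big|\,Y_{\partial I}\big]\le|v|^2\qquad\text{for all $v$ and all }I\in\cP_0\cup\dots\cup\cP_J.
\end{equation}
In particular $\bar S_I:=\E[S_I|Y_{\partial I}]$ satisfies $|\bar S_I|\le1$, and $\Cov(S_I|Y_{\partial I})\le I_D$.

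In Steps 2--4 we consider any family $\xi_k=g_k(Y_{k-1},Y_k)$ satisfying \eqref{bridge}. We couple its total sum $S$ with a Gaussian vector $G$ of the same mean and covariance so that
\begin{equation}\label{total}
\big\||S-G|_\infty\big\|_2\le C\Lambda^{11/2}.
\end{equation}

\step2{Decomposition} Write $S-\E S=\sum_{j=-2}^{J-1}\Delta_j$, where
\[
\Delta_j=\E[S|\cG_{j+1}]-\E[S|\cG_j],\qquad\text{and put}\qquad Z_j=\Cov(\Delta_j|\cG_j).
\]
Given $\cG_j$, the vector $\Delta_j$ is a sum of at most $n\ell$ independent centred vectors of norm at most $4$. For $j\ge0$ these are $\bar S_{I'}+\bar S_{I''}-\bar S_I$, where $I',I''$ are the halves of $I\in\cP_j$. For $j=-2,-1$, recall that $\E[S|\cG_0]=\sum_{I\in\cP_0}\bar S_I$. Each block has one endpoint at an even multiple of $\ell$ and one at an odd multiple. It suffices to group the blocks according to the endpoint revealed at step $j$. Each group contains at most two blocks.

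\step3{Concentration of the covariances} We claim that
\begin{equation}\label{conc}
\big\||Z_j^{1/2}-(\E Z_j)^{1/2}|_\op\big\|_2\le C\Lambda^4.
\end{equation}
The matrix $Z_{-2}$ is deterministic. The matrix $Z_{-1}$ is a sum with one term for each odd endpoint. This term has norm at most $16$ and depends only on the neighbouring even endpoints, so Lemma~\ref{le sqrt} applies.

Let $j\ge0$. Then $Z_j=\sum_bZ_{j,b}$, where $Z_{j,b}=\Cov(\E[S_b|\cG_{j+1}]\,|\,\cG_j)$ is a function of the path on block $b$, endpoints included. These paths are alternately independent. Fix $b$ and put
\[
V_j=\Cov(S_b|\cG_j)=\sum_{I\in\cP_j,\ I\subset\text{ block }b}\Cov(S_I|Y_{\partial I}).
\]
We have $V_0\le I_D$ and $V_j=Z_{j,b}+\E[V_{j+1}|\cG_j]$. Given $\cG_j$, the matrix $V_{j+1}$ is a sum of independent nonnegative matrices of norm at most $2$, one for each midpoint, and its mean is at most $V_j$. Lemma~\ref{le sqrt}, applied conditionally, gives
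\[
\big\||V_{j+1}|_\op^{1/2}\big\|_\Lambda\le\big\||V_j|_\op^{1/2}\big\|_\Lambda+C\Lambda^{3/2}.
\]
Since $J\le C\Lambda$ and $Z_{j,b}\le V_j$, we obtain $\||Z_{j,b}|_\op^{1/2}\|_\Lambda\le C\Lambda^{5/2}$. By Markov's inequality, $\P(|Z_{j,b}|_\op>C_0\Lambda^5)\le e^{-\Lambda}$ for some universal $C_0$. Also $|Z_{j,b}|_\op\le16\ell$ surely.

Let $Z'_j$ be the sum of those $Z_{j,b}$ whose norm is at most $C_0\Lambda^5$. Then $\E|Z_j-Z'_j|_\op\le16n\ell e^{-\Lambda}\le C$, and $Z'_j$ satisfies \eqref{conc} by Lemma~\ref{le sqrt}. The standard inequality $|Z^{1/2}-Z'^{1/2}|_\op\le|Z-Z'|_\op^{1/2}$ for nonnegative matrices now gives \eqref{conc} for $Z_j$.

\step4{The coupling} On each atom of $\cG_j$, Lemma~\ref{le indep} couples $\Delta_j$ with a standard Gaussian vector $\gamma_j$, and
\[
\big\||\Delta_j-Z_j^{1/2}\gamma_j|_\infty\big\|_2\le C\Lambda^3.
\]
Realise $\gamma_j$ as a function of the atom, of $\Delta_j$ and of a uniform variable $\upsilon_j$, the $\upsilon_j$ being independent of each other and of $Y$. Then $\gamma_j$ is standard Gaussian given $\cG_j\vee\sigma(\upsilon_i,\,i<j)$. The $\gamma_i$ with $i<j$ are measurable for this $\sigma$-field. So the $\gamma_j$ are independent, and
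\[
G=\E S+\sum_j(\E Z_j)^{1/2}\gamma_j
\]
is Gaussian with covariance $\sum_j\E Z_j=\Cov(S)$. As $\gamma_j$ is independent of $Z_j$, \eqref{conc} and the Gaussian maximal inequality give $\||(Z_j^{1/2}-(\E Z_j)^{1/2})\gamma_j|_\infty\|_2\le C\Lambda^{9/2}$. Summing over $j$ proves \eqref{total}.

\step5{Partial sums} Let $\mathcal T$ be the family of nonempty traces of dyadic intervals on $\{1,\dots,n\}$. It has at most $2n$ elements. Each $b$ belongs to at most $C\Lambda$ of them, and each set $\{1,\dots,b\}$ is a disjoint union of at most $C\Lambda$ of them. For $k$ in block $b$, put $\hat\xi_k=(\xi_k\one_{b\in F})_{F\in\mathcal T}$. By Step 1, $\hat\xi/(C\Lambda^{3/2})$ satisfies \eqref{bridge}. Hence \eqref{total} couples $(\sum_{b\in F}S_b)_{F\in\mathcal T}$ with a Gaussian vector $(G_F)$ of the same mean and covariance, with error $C\Lambda^7$. Put $G_b=G_{\{b\}}$. Equality of the first two moments forces $G_F=\sum_{b\in F}G_b$, and the result follows.
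\end{proof}

\section{$L^2$ approximation on a finite horizon}\label{se L2}

\begin{Proposition}\label{pr L2}
In case (E) or (C), let $T$ be a large enough power of $2$. There is a coupling of $(X_t)_{t\le T}$ with the process $(\G_t)_{t\le T}$ of \eqref{defG} in which $\G$ is independent of $X_0$ and, for every $s\in[1,d]$ with $s>d_*/2$,
\[
\Big\|\sup_{t\le T}|A_t-\G_t|_{-s}\Big\|_2\le C\,T^{(1-s/d_*)_+}(\log T)^{d+14}.
\]
\end{Proposition}

\begin{proof}
\step1{Parameters} Put $\delta=T^{-20}$, $h=\delta^2$ and $\eta=\delta^8$. Let $\tau$ be the smallest power of $2$ such that $e^{-c\tau}\le\delta^5$, for a constant $c$ valid in both \eqref{erg} and Lemma~\ref{le reg}$(b)$. Thus $1\le\tau\le C\log T$. Let $\ell=\tau/h$ and $n=T/\tau$. Define
\[
\cD=\{\lambda:\ r_\lambda\ge T^{-1/d_*},\ |x_\lambda|\le\log T\},\qquad
\Psi=(r_\lambda^{-\kappa}\psi_\lambda)_{\lambda\in\cD},\qquad
\Theta=(r_\lambda^{-\kappa}\omega_{\psi_\lambda})_{\lambda\in\cD}.
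\]
We have $D:=\#\cD\le T^C$ and, for the Euclidean norm, $\|\Psi\|_{\sup}+\Lip\Psi\le T^4$. Summing Lemma~\ref{le unit}$(b)$ over the levels gives
\begin{equation}\label{K}
\sup_{x,\,t\le1}\E\Big|\int_0^t(\Psi(X^x_u)|v)\ud u\Big|\le K|v|,\qquad K=C(\log T)^3 .
\end{equation}
Hence $|\mu(\Psi)|\le K$. Let $\sE=\eta\mathbb Z^d\cap[-T,T]^d$. We split the integral defining $\Theta$ at time $\tau$, and use \eqref{K} before $\tau$ and \eqref{erg} after it. This gives
\begin{equation}\label{Theta}
|\Theta(y)|\le2\tau K+1,\qquad y\in\sE.
\end{equation}

\step2{A finite chain} Let $\pi(x)$ be a nearest point of $\sE$ to $x$, so that $|\pi(x)-x|\le\sqrt d\,\eta+|x|\one_{|x|>T}$. Lemma~\ref{le reg}$(a)$ with $p$ large gives
\begin{equation}\label{round}
\sup_t\|\pi(X'_t)-X'_t\|_2\le C\eta
\end{equation}
when $X'_0\sim\mu$, and also when $X'_0$ is a point of the support of $\Psi$. Set
\[
Q(y,z)=(1-\eta)\,\P\big(\pi(X'^y_h)=z\big)+\frac\eta{\#\sE},\qquad y,z\in\sE.
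\]
All entries of $Q$ are at least $T^{-C}$.

The total variation distance between two laws of finite sequences is at most the sum of the mean distances between their successive conditional laws. By Lemma~\ref{le reg}$(b)$, the law of $\pi(X'_{(k+1)h})$ given $(X'_u)_{u\le kh}$ is within $\eta+C\delta^{-2}|\pi(X'_{kh})-X'_{kh}|$ of $Q(\pi(X'_{kh}),\cdot)$. Hence, for the initial conditions allowed in \eqref{round},
\begin{equation}\label{tv}
\E\,\TV\Big(\text{law of }(\pi(X'_{kh}))_{k\le n\ell}\text{ given }X'_0,\ \text{law of the $Q$-chain from }\pi(X'_0)\Big)\le CT\delta^4 .
\end{equation}
Now let $X'_0=X_0\sim\mu$ and let $\varrho$ be the law of $\pi(X'^0_\tau)$. In the same way, the second bound of Lemma~\ref{le reg}$(b)$ shows that the law of $(\pi(X'_{b\tau}))_{1\le b\le n}$ given $X_0$ is in mean within $CT\delta^4$ of $\varrho^{\otimes n}$. By \eqref{tv}, so is the law of the $Q$-chain at the times $\ell,2\ell,\dots,n\ell$.

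Let $(Y_k)_{\ell\le k\le n\ell}$ consist of independent $\varrho$-distributed points at these times, joined by $Q$-bridges. It has the same bridges as the $Q$-chain. Its law is therefore in mean within $CT\delta^4$ of the law of $(\pi(X'_{kh}))_{\ell\le k\le n\ell}$ given $X_0$. We take a maximal coupling conditionally on $X_0$. Then $Y$ is independent of $X_0$, and the two sequences agree outside an event of probability at most $C\delta^3$. The diameter of $\sE$ is at most $CT$, so \eqref{round} and Lemma~\ref{le reg}$(a)$ give
\begin{equation}\label{close}
\|Y_k-X_u\|_2\le C\delta\qquad\text{for }\ell\le k\le n\ell,\ |u-kh|\le h .
\end{equation}

\step3{Coupling the chain} Let $g(y,z)=h(\Psi(y)-\mu(\Psi))+\Theta(z)-\Theta(y)$. For the $Q$-chain $U$ and a unit vector $v$, we claim that
\[
\E_y\Big|h\sum_{i<k}(\Psi(U_i)|v)\Big|\le K+1,\qquad y\in\sE,\ k\le1/h.
\]
By the strong Markov property we may assume that $y$ is in the support of $\Psi$, so that $|y|\le C\log T$. By \eqref{tv}, replacing $U_i$ by $\pi(X'^y_{ih})$ costs at most $CT^5\delta^4$. Replacing the resulting sum by $\int_0^{kh}(\Psi(X^y_u)|v)\ud u$ costs at most $CT^4\delta\log T$. The claim now follows from \eqref{K}.

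By the claim, the Markov property and \eqref{Theta}, the function $g/(C\tau K)$ satisfies the assumptions of Proposition~\ref{pr chain} with $\Lambda=C\log T$. Let $S_b=\sum_{(b-1)\ell<k\le b\ell}g(Y_{k-1},Y_k)$ for $2\le b\le n$. From $Y$ and independent randomness we obtain a Gaussian vector $(G_b)$, with the mean and covariance of $(S_b)$, such that
\begin{equation}\label{SG}
\Big\|\max_b\Big|\sum_{i=2}^b(S_i-G_i)\Big|_\infty\Big\|_2\le C(\log T)^{12}.
\end{equation}

\step4{The Brownian motion} Let $N_b=M_{b\tau}(\Psi)-M_{(b-1)\tau}(\Psi)$. By \eqref{close} and Lemma~\ref{le reg}$(c)$, we have $\|\Theta(Y_{b\ell})-\Theta(X_{b\tau})\|_2\le CT^4\delta^{1/2}=CT^{-6}$. Together with \eqref{close} and \eqref{Theta}, this yields
\begin{equation}\label{SN}
\|S_b-N_b\|_2\le CT^{-6},\qquad\Big\|\max_{1\le b\le n}|\Theta(X_{b\tau})|\Big\|_2\le C(\log T)^4 .
\end{equation}
Using independent randomness, extend $G$ to a Gaussian pair $(G,G')$ with the same mean and covariance as $(S,N)$. Then $\|G_b-G'_b\|_2=\|S_b-N_b\|_2$. By \eqref{cov}, $(G'_b)_{2\le b\le n}$ has the law of $(\G_{b\tau}(\Psi)-\G_{(b-1)\tau}(\Psi))_{2\le b\le n}$. Draw the whole family $(\G_t(\psi_\lambda))$ from its conditional law given that these increments equal $G'$. It is built from $Y$ and independent randomness, so it is independent of $X_0$. The construction does not involve $s$.

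Put $F_t=A_t-\G_t$ and $e_\lambda=\|\max_{1\le b\le n}|F_{b\tau}(\psi_\lambda)-F_\tau(\psi_\lambda)|\|_2$. Since
\[
F_{b\tau}(\Psi)-F_\tau(\Psi)=\sum_{i=2}^b(N_i-G'_i)-\Theta(X_{b\tau})+\Theta(X_\tau),
\]
\eqref{SG} and \eqref{SN} give
\begin{equation}\label{inD}
e_\lambda\le Cr_\lambda^\kappa(\log T)^{12},\qquad\lambda\in\cD.
\end{equation}

\step5{Conclusion} Each $[\tau,b\tau]$ is a union of dyadic intervals, at most two of each length. Bounding the maximum over the intervals of one length by the square root of the sum of squares, we get $e_\lambda\le C\sigma_\lambda\sqrt T\log T$ for every $\lambda$. Lemma~\ref{le var} then gives
\[
\sum_{\lambda\notin\cD}w_\lambda e_\lambda\le C\sqrt T\log T\Big((\log T)^{1/2}\,T^{\frac12-\frac s{d_*}}+e^{-c(\log T)^2}\Big).
\]
By \eqref{inD},
\[
\sum_{\lambda\in\cD}w_\lambda e_\lambda\le C(\log T)^{d+13}\sum_{1\le 2^j\le T^{1/d_*}}2^{j(d_*-s)}\le C\,T^{(1-s/d_*)_+}(\log T)^{d+14}.
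\]
In view of \eqref{expand}, $\max_{1\le b\le n}|F_{b\tau}-F_\tau|_{-s}$ satisfies the announced bound.

It remains to control the oscillation of $F$ on each of the $n$ blocks, including the first. That of $A$ is at most $C\int(1+|X_u|)\ud u$ over the block, whose $L^p$-norm is at most $C\tau\sqrt p$ by Lemma~\ref{le erg}. That of $\G$ has $L^p$-norm at most $C\sqrt{\tau p}\sum_\lambda w_\lambda\sigma_\lambda$. Taking $p=\log T$, we see that the maximum over the blocks is $O((\log T)^{3/2})$ in $L^2$.
\end{proof}

\section{The $a.s.$ approximation and its optimality}\label{se as}

\begin{proof}[Proof of Theorem~\ref{th main}]
Suppose first that we are in case (E) or (C). Since $\cH_s\subset C\cH_d$ for $s>d$, and $d\ge d_*$, we may assume $s\le d$.

For each $m\ge m_0$, with $m_0$ large, apply Proposition~\ref{pr L2} with $T=2^m$ to $(X_{T+t})_{t\le T}$. Draw the corresponding processes $\G^{(m)}$ from their conditional laws given these pieces of path, independently given $X$. By the Markov property, the law of $\G^{(m)}$ given $(X_u)_{u\le T}$ and the earlier $\G^{(m')}$ is its law given $X_T$. This is its unconditional law, so the $\G^{(m)}$ are independent. Let $\G$ have the increments of $\G^{(m)}$ on $[2^m,2^{m+1}]$, and be an independent $\Gamma$-Brownian motion on $[0,2^{m_0}]$. Then $\G$ is a $\Gamma$-Brownian motion.

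Put $\theta=(1-s/d_*)_+$. The largest error $\mathcal E_m$ accumulated within $[2^m,2^{m+1}]$ satisfies $\|\mathcal E_m\|_2\le C2^{m\theta}m^{d+14}$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\mathcal E_m=O(2^{m\theta}m^{d+15})$ almost surely. Summing over $m\le\log_2t$ gives \eqref{main}, with the power $d+16$ of the logarithm.

If $(HE)$ holds and $d\le2$, add $3-d$ independent stationary Ornstein--Uhlenbeck coordinates to $X$. The new process is in case (E), with $d_*=1$. Restricting it to functions of the first $d$ coordinates gives \eqref{main} with the power $19\le d+18$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co}]
Here $d_*=1$, so Theorem~\ref{th main} with $s=1$ gives $|A_t-\G_t|_{-1}=O(t\epsilon_t)$. This proves ii) with $\zeta_t=t^{-1/2}|\G_t|_{-1}$.

The process $\G$ comes from a Brownian motion in the separable Banach space $\ell^1(w)$, on which $|\cdot|_{-1}$ is a continuous seminorm. By the law of the iterated logarithm of \cite{KL}, $\G_t/\sqrt{2t\log\log t}$ is a.s.\ relatively compact as $t\to\infty$, and its cluster set is the unit ball of the Cameron--Martin space of $\G_1$. The supremum of $|F(f)|$ over $F$ in this ball is $\sigma(f)$. This proves i).

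For iii), draw $X^-$ from the conditional law of $X$ given $\G$, evaluated at $-\G$. By symmetry, $(X^-,-\G)$ has the law of $(X,\G)$. It remains to write $A_t+A^-_t=(A_t-\G_t)+(A^-_t+\G_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th opt}]
Under $(HL)$ and $(HE)$, the measure $\mu$ has a continuous positive density \cite[Chapter 1]{BKRS}.

\step1{Variance of a bump} Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)^d$. Let $r$ be small, with $1/r$ an integer. Cut $[0,1]^d$ into $r^{-d}$ cubes $z_i+[0,r]^d$ and put $\varphi_i=\varphi((\cdot-z_i)/r)$.

The function $\omega=\omega_{\varphi_i}$ is continuous by Lemma~\ref{le reg}$(c)$, whose proof does not use $d\ge3$. As in \cite{CP}, stopping $M(\varphi_i)$ at the exit from a ball identifies $\omega$ there with the classical solution of a Dirichlet problem \cite[Theorem 6.13]{GT}. So $\omega\in C^2$ and $\cL\omega=\mu(\varphi_i)-\varphi_i$. By It\^o's formula and \eqref{cov},
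\[
\sigma(\varphi_i)^2=\mu(|\Sigma^\top\nabla\omega|^2)\ge c\|\nabla\omega\|^2_{L^2([0,1]^d)}.
\]
Since $\mu(\varphi_i)\le Cr^d$ and $a$ is Lipschitz, an integration by parts gives
\[
cr^d\le\int\varphi_i(\varphi_i-\mu(\varphi_i))\ud x=-\int\varphi_i\,\cL\omega\,\ud x\le Cr^{\frac d2-1}\|\nabla\omega\|_{L^2([0,1]^d)} .
\]
Therefore
\begin{equation}\label{lowvar}
\sigma(\varphi_i)\ge cr^{\frac d2+1}.
\end{equation}
For a small $c_0$ independent of $r$, put $f_i=c_0r^s\varphi_i$. All sums $\sum_i\varepsilon_if_i$ with $\varepsilon_i\in\{-1,0,1\}$ then belong to $\cH_s$. As $\Gamma$ is bilinear, a $\Gamma$-Brownian motion is a.s.\ linear on this finite set.

\step2{Proof of i)} If $\G$ exists, \eqref{lowvar} gives
\[
\E\max_\varepsilon\G_1\Big(\sum_i\varepsilon_if_i\Big)=\sum_i\E|\G_1(f_i)|\ge cr^{s-\frac{d-2}2}.
\]
As $r\to0$ these sums tend to $0$ uniformly, so the maximum tends to $0$ a.s.\ by continuity. It is dominated by $|\G_1|_{-s}$, which is integrable by Fernique's theorem. Hence $s>(d-2)/2$.

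\step3{The polynomial bound} Let $d\ge3$ and $1/r=\lceil t^{1/(d-2)}\rceil$. The occupation measure is nonnegative, so $A_t(f_i)\ge-Ctr^{s+d}\ge-Cr^{s+2}$. By \eqref{lowvar}, the centred Gaussian variable $\G_t(f_i)$ has standard deviation at least $cr^{s+2}$. Whatever the coupling, $A_t(f_i)-\G_t(f_i)\ge r^{s+2}$ with probability at least $c$. Thus
\[
\E|A_t-\G_t|_{-s}\ge\sum_i\E|A_t(f_i)-\G_t(f_i)|\ge cr^{s+2-d}\ge c\,t^{1-\frac s{d-2}}.
\]

\step4{The logarithmic bound} This is the Erd\H os--R\'enyi argument. By Step 1 there is a bounded $f\in\cH_s$ with $\sigma(f)>0$. Let $t=2^m$ and cut $[0,t]$ into intervals of length $\varepsilon\log t$. On each of them, the increment of $A(f)$ is at most $2\varepsilon\|f\|_{\sup}\log t$. The increments of $\G(f)$ are independent, and each exceeds $\sigma(f)\sqrt\varepsilon\log t$ with probability $t^{-1/2+o(1)}$. By the Borel--Cantelli lemma, a.s.\ one of them does so for every large $m$. We conclude by choosing $\varepsilon$ with $\sigma(f)\sqrt\varepsilon>4\varepsilon\|f\|_{\sup}$.
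\end{proof}

\appendix
\section{Appendix}

\subsection{Ergodicity and regularity: Lemmas \ref{le erg} and \ref{le reg}}

\begin{proof}[Proof of Lemma~\ref{le erg}]
Let $V(x)=(1+|x|^2)^{1/2}$. By $(HD)$ and the boundedness of $\Sigma$, we have $\cL V^p\le C_p-c_pV^p$ for $p\ge1$, and $\cL e^{c|x|^2}\le C-e^{c|x|^2}$ for small $c$. This gives the existence of an invariant distribution and its exponential moment, as in the appendix of \cite{CP}. Under $(HC)$, It\^o's formula gives
\begin{equation}\label{contr}
\|X^x_t-X^y_t\|_2\le e^{-\alpha t/2}|x-y|.
\end{equation}
Under $(HE)$, compact sets are small, and \cite[Theorem 6.1]{MT} gives
\begin{equation}\label{harris}
\sup_{|f|\le V}|P_tf(x)-\mu(f)|\le CV(x)e^{-ct}.
\end{equation}
Either bound implies uniqueness and \eqref{erg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le reg}]
$(a)$ In case (C), $\frac{\ud}{\ud t}\E|X'_t-X_t|^2\le-\alpha\E|X'_t-X_t|^2+d\delta^2$. The moment bounds follow from the Lyapunov inequality for $V^p$, which holds for $X'$ uniformly in $\delta$.

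$(b)$ The diffusion coefficient $\Sigma'$ of $X'$ has the right inverse $\Sigma'^+=\Sigma'^\top(\Sigma'\Sigma'^\top)^{-1}$, of norm at most $C/\delta$. Let $\widetilde W$ be the Brownian motion driving $X'$. For smooth coefficients, the Bismut--Elworthy--Li formula reads
\[
(\nabla P'_hf(x)|v)=\frac1h\E\Big[f(X'^x_h)\int_0^h\big(\Sigma'^+(X'^x_u)\,\partial_vX'^x_u\,\big|\,\ud\widetilde W_u\big)\Big].
\]
By $(HL)$, $\|\partial_vX'^x_u\|_2\le C|v|$ for $u\le1$. Hence $\Lip{P'_hf}\le C\|f\|_{\sup}/(\delta\sqrt h)$. For continuous bounded $f$ this extends to Lipschitz coefficients by mollification, which proves the first bound. The second follows from \eqref{harris} in case (E). In case (C) it follows from the first with $h=1$, since $X'$ also satisfies \eqref{contr}.

$(c)$ We have $\Lip{P_tf}\le C(\Lip f+\|f\|_{\sup})$ for all $t$. Under $(HC)$ this follows from \eqref{contr}. Under $(HE)$ it follows from Gronwall's lemma for $t\le1$, and from $(b)$ with $\delta=h=1$ for $t\ge1$. This bound and \eqref{erg} give two estimates of $|P_tf(x)-P_tf(y)|$. Take their geometric mean and integrate over $t$.
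\end{proof}

\subsection{Independent sums: Lemmas \ref{le sqrt} and \ref{le indep}}

\begin{proof}[Proof of Lemma~\ref{le sqrt}]
We use a resolvent formula, as in Kato's study of the operator modulus \cite{Ka}. With $\bar Z=\E Z$,
\[
Z^{1/2}-\bar Z^{1/2}=\frac2\pi\int_0^\infty R_z\,\ud z,\qquad R_z=z^2(\bar Z+z^2)^{-1}-z^2(Z+z^2)^{-1}.
\]
Both terms of $R_z$ lie between $0$ and $I_D$, so $|R_z|_\op\le1$. Put $H_z=(\bar Z+z^2)^{-1/2}$ and $E_z=H_z(Z-\bar Z)H_z$. Then $R_z=z^2H_z\big(I_D-(I_D+E_z)^{-1}\big)H_z$, so $|R_z|_\op\le2|E_z|_\op$ when $|E_z|_\op\le\frac12$. Hence in all cases
\[
|R_z|_\op\le\min(1,2|E_z|_\op).
\]
Let $Z_i$ be the summands of $Z$. The matrices $H_zZ_iH_z$ lie between $0$ and $z^{-2}I_D$, and $\sum_i\E(H_zZ_iH_z)^2\le z^{-2}H_z\bar ZH_z\le z^{-2}I_D$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tr} states that independent centred symmetric matrices $\Xi_i$ with $|\Xi_i|_\op\le\epsilon$ and $|\sum_i\E\Xi_i^2|_\op\le\epsilon$ satisfy
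\[
\P\Big(\Big|\sum_i\Xi_i\Big|_\op\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2\epsilon(1+x/3)}\Big).
\]
Applied to the even and the odd terms with $\epsilon=z^{-2}$, it gives $\||E_z|_\op\|_\Lambda\le C\sqrt\Lambda/z$ for $z\ge\sqrt\Lambda$. We also have $|E_z|_\op\le n/z^2$. Splitting the integral at $\sqrt\Lambda$ and $n\sqrt\Lambda$, we find $\int_0^\infty\||R_z|_\op\|_\Lambda\,\ud z\le C\sqrt\Lambda\,(1+\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le indep}]
We follow the method of \cite{EMZ}, with an embedding of unit speed and with the operator norm in place of the Frobenius norm.

\step1{Embedding} Let $\zeta$ be one of the summands, with atoms $x_1,\dots,x_m$. Put $y_k=\E[\zeta\,|\,\zeta\in\{x_k,\dots,x_m\}]$. Then $y_1=0$, $y_m=x_m$, and $y_k$ lies on the segment $[x_k,y_{k+1}]$. Starting from $y_k$, run a one-dimensional Brownian motion along this segment until it reaches an end. Stop if that end is $x_k$, and otherwise continue from $y_{k+1}$. If the two ends coincide, decide by an independent coin with the corresponding conditional probabilities. This realises $\zeta$ as $\int_0^\infty\theta_u\ud\beta_u$, where $\beta$ is a real Brownian motion and $|\theta_u|=\one_{u<\rho}$ for a stopping time $\rho$. The martingale stays in the unit ball, so the conditional mean of $(\rho-u)_+$ given the past at time $u$ is at most $1$. Hence $\P(\rho>u)\le2^{1-u/2}$.

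\step2{Coupling} Embed the summands independently and put $Z_u=\sum_i\theta^i_u(\theta^i_u)^\top$. By the martingale representation theorem, on an extension there is a $D$-dimensional Brownian motion $\mathbf W$ such that $S=\int_0^\infty Z_u^{1/2}\ud\mathbf W_u$. The vector $G=\int_0^\infty(\E Z_u)^{1/2}\ud\mathbf W_u$ is Gaussian with covariance $\Cov(S)$, so on a further extension it can be written $\Cov(S)^{1/2}\gamma$.

Let $e_u=\||Z_u^{1/2}-(\E Z_u)^{1/2}|_\op\|_\Lambda$. Lemma~\ref{le sqrt} gives $e_u\le C\Lambda^{3/2}$. Since $Z_u$ vanishes once all the martingales have stopped, we also have $e_u\le2\sqrt n\,(n2^{1-u/2})^{1/\Lambda}$. Using the first bound for $u\le C\Lambda^2$ and the second beyond, we get $\int_0^\infty e_u^2\,\ud u\le C\Lambda^5$. The Burkholder--Davis--Gundy inequality for continuous martingales holds in $L^\Lambda$ with constant $C\sqrt\Lambda$. With Minkowski's inequality, it shows that each coordinate of $S-G$ has $L^\Lambda$-norm at most $C\Lambda^3$. As $D^{1/\Lambda}\le e$, the same bound holds for $|S-G|_\infty$.
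\end{proof}

\end{document}
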